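# Intercausal Reasoning from One Gain and One Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Henrion showed that *product synergy* characterizes explaining away between two causes of an observed effect, even when the effect has further, uninstantiated causes. They also gave sufficient conditions for the case of indirect evidence. We give a short, self-contained proof of both theorems. If probability moves upward across a threshold, then some value above the threshold gains probability and some value below it loses probability. The product of these two inequalities is a violation of negative product synergy. The argument applies to any observed event, so indirect evidence requires only one more identity.

## 1 INTRODUCTION

Two independent causes usually become dependent once their common effect is observed. If a car fails to start, finding the tank empty makes a flat battery less likely. Inference of this kind is called *intercausal reasoning*, and its negative form is known as "explaining away" (Pearl, 1988).

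Henrion and Druzdzel (1991) determined the sign of this dependence for binary variables. Wellman and Henrion (1993) treated multi-valued causes with the remaining causes instantiated. They handled indirect evidence by eliminating the common effect and invoking additive synergy, and we borrow that idea. Druzdzel and Henrion (1993), cited below as DH, allowed the remaining causes to be uninstantiated. Their main result (DH, Theorem 3) is a necessary and sufficient condition for explaining away, and their Theorem 4 is its companion for indirect evidence. In epidemiology the phenomenon is called collider bias, for which Nguyen, Dafoe and Ogburn (2019) give exact formulas in the binary case.

We reprove both theorems of DH. Their proof of the first expands a difference of posterior probabilities into a double sum, cancels part of it by antisymmetry, and extracts the coefficients. Their proof of the second starts again with a fourfold sum and ends by locating the zeros of a quadratic. Our proof sums only to average out the uninstantiated cause, and one argument serves both kinds of evidence.

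The shortest alternative known to us is to pass through Milgrom's (1981) characterization of monotone likelihood ratios, whose role in qualitative networks is discussed by Carter (2022). That result contains the substance of the theorem, so its proof must be counted. Milgrom sums a cross-product inequality over all pairs of values on opposite sides of a threshold and converts the result into an inequality between tail probabilities. So do Dümbgen and Mösching (2022, Theorem 1 and Remark 4). We replace both steps by the choice of a single pair.

The ingredients are classical. Lemma 1 below is a form of Milgrom's result. Its proof is the single-crossing idea (see Lehmann, 1959, Chapter 3) in contrapositive form, which needs neither a likelihood ratio nor a crossing point, together with the familiar cancellation of priors from a cross product. Our contribution is the resulting short proof of the two theorems.

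All variables take finitely many values, and the values of $a$ and $b$ are linearly ordered. A binary variable $c$ has values $C>\overline C$. An inequality between conditional probabilities is required only when both sides are defined. No positivity assumption is needed.

Section 2 gives the definitions, and Section 3 describes the network. Section 4 states the results, and Section 5 illustrates them on Noisy-OR gates. The proofs are in the appendix and rely on no cited result.

## 2 QUALITATIVE PROBABILISTIC NETWORKS

A qualitative probabilistic network (Wellman, 1990) records the signs of probabilistic relations. We use three such relations, as defined in DH. Throughout, $a$, $b$ and $x$ are the direct predecessors of $c$.

**Definition 1 (qualitative influence)** *Given an event $e$, the relation $S^-(a,b)$ holds if, for all $a_1>a_2$ and all $b_0$,*

$$\Pr(b\ge b_0\mid a_1e)\le \Pr(b\ge b_0\mid a_2e).$$

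**Definition 2 (additive synergy)** *For binary $c$, the relation $Y^-(\{a,b\},c)$ holds if, for all $a_1>a_2$, $b_1>b_2$ and all values of $x$,*

$$\Pr(C\mid a_1b_1x)+\Pr(C\mid a_2b_2x)\le \Pr(C\mid a_1b_2x)+\Pr(C\mid a_2b_1x).$$

**Definition 3 (product synergy II)** *The relation $X^-(\{a,b\},c_0)$ holds if, for all $a_1>a_2$ and $b_1>b_2$, the matrix $\mathbf D$ with entries*

$$D_{mn}=\Pr(c_0\mid a_1b_1x_m)\Pr(c_0\mid a_2b_2x_n)-\Pr(c_0\mid a_2b_1x_m)\Pr(c_0\mid a_1b_2x_n)$$

*is half negative semi-definite, that is, $\mathbf p^T\mathbf D\mathbf p\le0$ for every non-negative vector $\mathbf p$.*

Reversing the inequalities defines $S^+$, $Y^+$ and $X^+$. Equality defines $S^0$ and $Y^0$, and $\mathbf D=\mathbf 0$ defines $X^0$. Signs are weak: a relation that holds with sign $0$ also holds with signs $+$ and $-$.

## 3 UNINSTANTIATED ANCESTOR NODES

As in the proofs of DH, the variables $a$, $b$ and $x$ are mutually independent before evidence about $c$ arrives. If this independence is conditional on background observations, all probabilities are understood to be conditional on them. The variable $x$ is not observed. It may stand for several predecessors with an arbitrary joint distribution.

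Also as in DH, an intercausal influence is a qualitative property: it is asserted *for all prior distributions* of $a$, $b$ and $x$, with the conditional probability tables held fixed.

Fix the prior $\mathbf p$ of $x$, where $p_m=\Pr(x_m)$. Let $e$ be an outcome of $c$, or of a variable whose only predecessor is $c$. By independence, its likelihood is

$$\Pr(e\mid ab)=\sum_m p_m\Pr(e\mid abx_m),\tag{1}$$

which does not depend on the priors of $a$ and $b$. For values $a_1,a_2,b_1,b_2$, write $f_{jk}=\Pr(e\mid a_jb_k)$ and

$$\Delta_e=f_{11}f_{22}-f_{21}f_{12},\qquad A_e=f_{11}+f_{22}-f_{21}-f_{12}.$$

## 4 PRODUCT SYNERGY AND EXPLAINING AWAY

### 4.1 ONE GAIN AND ONE LOSS

A failure of explaining away can always be traced to two values of $b$.

**Lemma 1 (gain and loss)** *Fix $\mathbf p$ and a sign $\delta$. Given $e$, the relation $S^\delta(a,b)$ holds for all priors of $a$ and $b$ if and only if $\Delta_e$ has sign $\delta$ for all $a_1>a_2$ and $b_1>b_2$.*

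Exchanging the roles of $a$ and $b$ leaves $\Delta_e$ unchanged. The lemma and both theorems below therefore hold equally for the influence of $b$ on $a$, which is the direction computed in DH.

### 4.2 DIRECT EVIDENCE

The main result is Theorem 3 of DH.

**Theorem 1 (intercausal reasoning)** *On observation of $c_0$, the relation $S^-(a,b)$ holds for all priors if and only if $X^-(\{a,b\},c_0)$ holds. The same is true with $+$ in place of $-$.*

The theorem is unchanged if only strictly positive priors are admitted, because a violation of Definition 1 is a strict inequality and survives a small change in the priors.

### 4.3 INDIRECT EVIDENCE

Now let $c$ be binary, and let it be the only predecessor of a variable $d$ whose outcome $D$ is observed. The sign of the influence of $c$ on $d$ is that of $\Pr(D\mid C)-\Pr(D\mid\overline C)$. The next result is Theorem 4 of DH.

**Theorem 2 (indirect evidence)** *Assume $X^{\delta_1}(\{a,b\},C)$, $X^{\delta_2}(\{a,b\},\overline C)$, $Y^{\delta_3}(\{a,b\},c)$ and $S^{\delta_4}(c,d)$. On observation of $D$:*

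1. *if $\delta_4=+$ and $\delta_1=\delta_3$, then $S^{\delta_1}(a,b)$ holds;*
2. *if $\delta_4=-$ and $\delta_2=-\delta_3$, then $S^{\delta_2}(a,b)$ holds.*

DH write the second condition as $\delta_2\ne\delta_3$. For non-zero signs this is the condition above, and the case $\delta_2\ne0=\delta_3$ is covered because signs are weak. The remaining case, $\delta_2=0\ne\delta_3$, cannot be intended, since $S^0$ then fails for Noisy-OR gates (DH, Section 5.2, and Section 5 below). There Theorem 2 gives the correct conclusion, $S^{-\delta_3}(a,b)$.

## 5 NOISY-OR DISTRIBUTIONS

The same method recovers the Noisy-OR results of DH. A leaky Noisy-OR gate has $\Pr(\overline C\mid abx)=\alpha(a)\beta(b)\gamma(x)$, where the factors are non-negative and $\alpha$ and $\beta$ are non-increasing. It satisfies $X^0(\{a,b\},\overline C)$ and $Y^-(\{a,b\},c)$.

Averaging over $x$ replaces $\gamma$ by its mean $g$, so $\Delta_{\overline C}=0$. Identity (2) of the appendix, with $e=\overline C$, gives

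$$\Delta_D=g\,\Pr(D\mid C)\,\bigl[\Pr(D\mid\overline C)-\Pr(D\mid C)\bigr]\,\bigl[\alpha(a_2)-\alpha(a_1)\bigr]\,\bigl[\beta(b_2)-\beta(b_1)\bigr].$$

By Lemma 1, evidence for $C$, including its direct observation, induces a negative influence. Evidence against $C$ induces a positive influence, which is non-zero when none of these factors vanishes.

## 6 CONCLUSION

Explaining away can fail only if a higher value gains probability while a lower value loses it, and this forces a $2\times2$ determinant of likelihoods to be positive. For direct evidence, that determinant is the quadratic form defining product synergy. For indirect evidence, it is a non-negative combination of the product and additive terms of the outcome that the evidence favors.

## APPENDIX: PROOFS

**Lemma 1 (gain and loss)** *Fix $\mathbf p$ and a sign $\delta$. Given $e$, the relation $S^\delta(a,b)$ holds for all priors of $a$ and $b$ if and only if $\Delta_e$ has sign $\delta$ for all $a_1>a_2$ and $b_1>b_2$.*

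**Proof:** Take $\delta=-$ and fix $a_1>a_2$. By independence, the two posteriors of $b$ are

$$\mu_j(b)=\Pr(b\mid a_je)=\frac{\Pr(b)\Pr(e\mid a_jb)}{\Pr(e\mid a_j)},\qquad j=1,2.$$

Suppose that $\mu_1(b\ge b_0)>\mu_2(b\ge b_0)$. Both posteriors have total mass one, so some $b_1\ge b_0$ has $\mu_1(b_1)>\mu_2(b_1)$, and some $b_2<b_0$ has $\mu_2(b_2)>\mu_1(b_2)$. Multiplying,

$$\mu_1(b_1)\,\mu_2(b_2)>\mu_2(b_1)\,\mu_1(b_2).$$

The priors and denominators are the same on both sides. Cancelling them leaves $\Delta_e>0$.

Conversely, suppose that $\Delta_e>0$ for some $b_1>b_2$, so that in particular $f_{11},f_{22}>0$. Take $a$ uniform, and take $b$ uniform on $\{b_1,b_2\}$. Then $S^-(a,b)$ fails, because

$$\mu_1(b\ge b_1)=\frac{f_{11}}{f_{11}+f_{12}}>\frac{f_{21}}{f_{21}+f_{22}}=\mu_2(b\ge b_1).$$

Reversing the order of the values of $a$ gives the case $\delta=+$. The two cases together give $\delta=0$. □

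**Theorem 1 (intercausal reasoning)** *On observation of $c_0$, the relation $S^-(a,b)$ holds for all priors if and only if $X^-(\{a,b\},c_0)$ holds. The same is true with $+$ in place of $-$.*

**Proof:** Substituting (1) into $f_{11}f_{22}-f_{21}f_{12}$ gives $\Delta_{c_0}=\mathbf p^T\mathbf D\mathbf p$. Every non-negative vector is a non-negative multiple of a probability vector. Hence product synergy of sign $-$ or $+$ says exactly that $\Delta_{c_0}$ has that sign for every prior $\mathbf p$ and all $a_1>a_2$, $b_1>b_2$. Apply Lemma 1. □

**Theorem 2 (indirect evidence)** *Assume $X^{\delta_1}(\{a,b\},C)$, $X^{\delta_2}(\{a,b\},\overline C)$, $Y^{\delta_3}(\{a,b\},c)$ and $S^{\delta_4}(c,d)$. On observation of $D$, the relation $S^{\delta_1}(a,b)$ holds if $\delta_4=+$ and $\delta_1=\delta_3$, and $S^{\delta_2}(a,b)$ holds if $\delta_4=-$ and $\delta_2=-\delta_3$.*

**Proof:** Let $e$ be either outcome of $c$, and put $v=\Pr(D\mid\overline e)$ and $w=\Pr(D\mid e)-v$. Then $\Pr(D\mid ab)=v+w\Pr(e\mid ab)$, so with $f_{jk}=\Pr(e\mid a_jb_k)$,

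$$\Delta_D=(v+wf_{11})(v+wf_{22})-(v+wf_{21})(v+wf_{12})=w^2\Delta_e+vwA_e.\tag{2}$$

(Up to normalization, this is the expression in Equation 14 of DH.)

As in the preceding proof, $\Delta_C$ and $\Delta_{\overline C}$ have signs $\delta_1$ and $\delta_2$. By (1), $A_C=-A_{\overline C}$ has sign $\delta_3$. Choose $e=C$ if $\delta_4=+$ and $e=\overline C$ if $\delta_4=-$, so that $v,w\ge0$. Both terms on the right of (2) then have the asserted sign. Apply Lemma 1 to the event $D$. □

## References

Carter, J. S. (2022). A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Druzdzel, M. J., & Henrion, M. (1993). Intercausal reasoning with uninstantiated ancestor nodes. *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 317–325. arXiv:1303.1492.

Dümbgen, L., & Mösching, A. (2022). On stochastic orders and total positivity. arXiv:2209.07868.

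Henrion, M., & Druzdzel, M. J. (1991). Qualitative propagation and scenario-based approaches to explanation of probabilistic reasoning. *Uncertainty in Artificial Intelligence 6*. arXiv:1304.1082.

Lehmann, E. L. (1959). *Testing Statistical Hypotheses*. Wiley.

Milgrom, P. R. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics*, 12(2), 380–391.

Nguyen, T. Q., Dafoe, A., & Ogburn, E. L. (2019). The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods*, 8(1). arXiv:1609.00606.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Wellman, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44(3), 257–303.

Wellman, M. P., & Henrion, M. (1993). Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(3), 287–292.
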